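# The Price of Stragglers in Asynchronous Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchrony spares fast learners from waiting for stragglers, but existing regret guarantees still tie the two together through a shared step size. We determine how much of this coupling is unavoidable in the Asynchronous Decentralized Online Convex Optimization framework of Jiang, Zhang, Gu and Zhu. Let $D_j$ be the total staleness of learner $j$, and let $D_{\rm act}$ be the total staleness of the models at which gradients are computed. We propose a deterministic algorithm that uses one gradient per loss, no clock, and one tuning parameter $R\ge\sqrt{D_{\rm act}}$. On every schedule, it simultaneously gives every learner $j$ regret $O\big(R+\sqrt{D_j\log(e+D_j/R^2)}\big)$, although no learner knows its staleness. We also prove a lower bound that holds schedule by schedule: any deterministic algorithm, even one tailored to the schedule, is matched for all learners at once by ours with a suitable $R$, up to an absolute constant factor and an additive $O(\sqrt{D_{\rm act}})$. In particular, if a fast learner keeps regret $O(\sqrt T)$, the optimal regret of a straggler refreshed every $d\le T/\log T$ predictions is $\Theta(\sqrt{dT\log d})$. A fixed step size gives $\Omega(\min\{T,d\sqrt T\})$.

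## 1 Introduction

In decentralized online learning, each learner sees part of a data stream, and its model is judged on the whole stream [2, 3, 4]. Synchronous algorithms advance at the pace of the slowest learner. To remove this straggler problem, Jiang et al. [1] introduced Asynchronous Decentralized Online Convex Optimization (AD-OCO), in which an adversary activates the learners and delays their computations and messages.

In AD-OCO nobody waits, but stragglers reappear in the regret. The bound of [1] for gradient-push is $O(m^{5B/2}\sqrt{BT})$ for each of the $m$ learners, where $B$ exceeds the longest time that any learner goes without an update. Delayed dual averaging [5] avoids the exponential factor. With step size $\beta$, its analysis and the non-expansiveness of projection give learner $j$ regret

$$O\big(1/\beta+\beta(D_{\rm act}+D_j)\big).$$

The step size is shared, however. If it is tuned for a straggler, the fast learners inherit the straggler's regret. If it is tuned for the fast learners, the straggler's regret can be linear in $T$.

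Giving each learner its own step size does not solve the problem. Each loss is differentiated at one point, the model of the learner that received it, and that gradient says little about the loss of a different model. The question behind asynchronous learning is therefore still open: *can all learners, at the same time, have the regret that their own staleness permits?*

We show that they can, up to the square root of a logarithm, and that this factor is necessary. To begin with, we develop Asynchronous Decentralized Tethered Dual Averaging (AD-TDA). It maintains a single model whose old copies remain good at every age. The model is coupled to logarithmically many slowly shrinking balls, which we call tethers. The coupling ensures that the model can move a great deal only by earning negative regret, and this surplus pays for slowing it down. The guarantee needs no bound on any individual delay.

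We then prove a lower bound on every schedule. We first show that convex losses can charge a learner for its entire distance from the points where gradients are taken. We then show that any low-regret sequence of predictions can be forced to move unpredictably, by a $\sqrt{\log}$ factor more than a random walk does. Together, the two bounds determine, up to absolute constants, the Pareto frontier of the learners' regrets above the common level $\sqrt{D_{\rm act}}$. That level is itself necessary in the worst case.

## 2 Asynchronous Decentralized Online Convex Optimization

We use the framework of [1], but number only the prediction events. Write $[t]=\{1,\dots,t\}$ and $a_+=\max\{a,0\}$, and let $T\ge2$. The decision set $\mathcal K\subset\mathbb R^n$ is convex and compact, with Euclidean diameter $F$.

**Individual View** At prediction $t\in[T]$, each learner $j\in[m]$ holds a model $\boldsymbol w_j(t)\in\mathcal K$. The environment selects a learner $i_t$, which predicts $\boldsymbol w_t=\boldsymbol w_{i_t}(t)$. The environment then reveals a convex $G$-Lipschitz loss $f_t$. Learner $i_t$ computes one subgradient $\boldsymbol g_t$ of $f_t$ at $\boldsymbol w_t$, with $\|\boldsymbol g_t\|\le G$. When it finishes, it updates its state and sends messages to its neighbors, and it can then be selected again. Learners merge the messages they have received whenever they are not computing.

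**System View** The *view* $H_j(t)\subseteq[t-1]$ consists of the predictions whose local updates causally precede [6] the model $\boldsymbol w_j(t)$. Put $A_t=H_{i_t}(t)$. A set $S\subseteq[T]$ is *closed* if $A_s\subseteq S$ for all $s\in S$. A *schedule* specifies the active learners and the views. We use only two of its properties: views are closed, and $H_j(t)\subseteq H_j(t+1)$.

The *staleness* of learner $j$ is $d_j(t)=t-|H_j(t)|\ge1$, and that of the active learner is $\nu_t=t-|A_t|$. Define

$$D_j=\sum_{t}d_j(t),\qquad D_j(\ell)=\sum_t\min\{d_j(t),\ell\},\qquad D_{\rm act}=\sum_t\nu_t .$$

These quantities account for topology, processing delays and message delays together. A straggler's own staleness enters $D_{\rm act}$ only when it is selected to predict.

**Regret Definition** As in [1], every learner is evaluated on all the losses:

$$\mathbf{Regret}_j=\sum_{t=1}^Tf_t(\boldsymbol w_j(t))-\min_{\boldsymbol u\in\mathcal K}\sum_{t=1}^Tf_t(\boldsymbol u).$$

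In the lower bounds, an *algorithm* is any rule under which $\boldsymbol w_j(t)$ is a function of $(\boldsymbol g_s)_{s\in H_j(t)}$. The function may depend on $j$, $t$ and the entire schedule, and message size is unrestricted. An algorithm *guarantees* $(R_1,\dots,R_m)$ on a schedule if $\mathbf{Regret}_j\le GFR_j$ for all $j$ and all loss sequences.

## 3 Asynchronous Decentralized Tethered Dual Averaging

We describe the algorithm and then state the upper and lower bounds.

### 3.1 The Algorithm

Rescale and translate so that $G=F=1$ and $\boldsymbol 0\in\mathcal K$. Given a parameter $R$, set

$$\eta=\frac1{8R},\qquad L=\lceil\log_2T\rceil,\qquad\lambda_k=2^{-k}\eta\quad(k\in[L]).$$

**Additive State** Each local update $s$ produces vectors $\Delta\boldsymbol x_{0,s},\dots,\Delta\boldsymbol x_{L,s}$ and scalars $\Delta r_{k,s},\Delta p_{k,s}$ for $k\in[L]$. Let $\boldsymbol x_k(S)$, $r_k(S)$ and $p_k(S)$ be their sums over $s\in S$. Define the weights

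$$y_k(S)=2^{-k}e^{p_k(S)}\quad(k\in[L]),\qquad y_0(S)=1+\sum_{k=1}^Ly_k(S),$$

and the points

$$\boldsymbol z_k(S)=\Pi_{\mathcal K}\big(\boldsymbol x_k(S)/y_k(S)\big)\quad(0\le k\le L),$$

where $\Pi_{\mathcal K}$ is Euclidean projection. A learner with view $S$ holds the model $\boldsymbol w(S)=\boldsymbol z_0(S)$. The formula resembles the weighted projection of [1], although our weights are not push-sum masses.

**Tethers** Tether $k$ has center $\boldsymbol z_k$, radius $r_k$ and weight $y_k$. The radius shrinks by $\lambda_k$ per update and may become negative. When a prediction escapes the ball, three things happen. The radius grows, the center and the model are pulled toward each other, and the weight increases. A larger weight strengthens later pulls and lowers the model's effective step size $\eta/y_0$.

---

**Algorithm 1** AD-TDA: the work of learner $i_t$ for prediction $t$

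1. Predict $\boldsymbol w_t=\boldsymbol w(A_t)$ and compute $\boldsymbol g_t$.
2. For each $k\in[L]$, let $a_{k,t}=\|\boldsymbol w_t-\boldsymbol z_k(A_t)\|$ and $\boldsymbol v_{k,t}=(\boldsymbol w_t-\boldsymbol z_k(A_t))/a_{k,t}$, with $\boldsymbol v_{k,t}=\boldsymbol0$ if $a_{k,t}=0$. Let $\chi_{k,t}=\mathbf 1\{a_{k,t}>r_k(A_t)\}$.
3. For each $k\in[L]$, set
$$\Delta\boldsymbol x_{k,t}=\eta\chi_{k,t}\,y_k(A_t)\,\boldsymbol v_{k,t},\qquad\Delta p_{k,t}=\tfrac14\eta\chi_{k,t}a_{k,t},\qquad\Delta r_{k,t}=5\eta\chi_{k,t}-\lambda_k .$$
4. Set $\Delta\boldsymbol x_{0,t}=-\eta\boldsymbol g_t-\sum_{k=1}^L\Delta\boldsymbol x_{k,t}$.
5. Add these increments to the local state and send messages to the neighbors.

---

**Communication** A learner needs only the sums of the increments in its view. On any graph, it can keep and forward a table with one running sum and one sequence number per learner. Merging keeps the newer entry, and a message has $O(mn\log T)$ numbers.

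On a tree, $O(n\log T)$ numbers suffice. A learner sends each neighbor its own running sum plus the latest sums received from its other neighbors, together with a sequence number. Neither implementation waits for a reply or uses the global index $t$.

### 3.2 Theoretical Analysis

Both bounds are expressed through the function

$$\Psi_j(R)=\inf_{\ell\ge R}\left\{\frac{D_j(\ell)}{\ell}+\ell\ln\frac{e\ell}{R}\right\}.$$

Below, $C$ denotes an absolute constant that may differ between statements.

**Theorem 1.** *For every schedule with $D_{\rm act}\le R^2$ and every loss sequence, AD-TDA satisfies*

$$\mathbf{Regret}_j\le C\,GF\,\Psi_j(R)\qquad\text{for all }j\in[m].$$

***Proof sketch*** *First*, we add the regret inequalities of the $L+1$ projected points. The pulls cancel against the comparator, and the predictions have regret at most $(5-\sum_{k\ge1}y_k)/\eta$. *Second*, we bound the distance between a stale model and the current prediction using any one tether $k$. Summed over time, this distance is $O((1+p_k)/\lambda_k+\lambda_kD_j(1/\lambda_k))$. *Third*, this cost is linear in $p_k$, whereas the surplus $y_k/\eta$ is exponential in $p_k$. The part that depends on $p_k$ therefore contributes only $O(k/\lambda_k)$.

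The bound holds for each realized run, so the schedule and the losses may be chosen adaptively.

**Corollary 1.** *Under the same condition, for all $j\in[m]$,*

$$\mathbf{Regret}_j\le C\,GF\left(R+\sqrt{D_j\ln(e+D_j/R^2)}\right).$$

**Theorem 2.** *Let $\mathcal K$ be a Euclidean ball of dimension $n\ge3$. Fix any schedule and any algorithm that guarantees $(R_1,\dots,R_m)$ on it. Put $R=\max\{\min_iR_i,\sqrt{D_{\rm act}}\}$. Then*

$$\Psi_j(R)\le C\left(R_j+\sqrt{D_{\rm act}}\right)\qquad\text{for all }j\in[m].$$

***Proof sketch*** We add to each linear loss a convex term that vanishes near the prediction and at the comparator. The algorithm cannot detect this term, but it charges learner $j$ for $\|\boldsymbol w_j(t)-\boldsymbol w_t\|$. On blocks of predictions hidden from $j$, we then use random signs, scaled by the unspent regret budget. A logarithmic potential shows that the predictions must follow these signs to remain within budget. Learner $j$ cannot follow them.

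Combining the two theorems gives our main conclusion.

**Corollary 2.** *In the setting of Theorem 2, AD-TDA with that value of $R$ satisfies*

$$\mathbf{Regret}_j\le C\,GF\left(R_j+\sqrt{D_{\rm act}}\right)\qquad\text{for all }j\in[m].$$

***Remark*** (a) Among guarantees whose entries are all at least $\sqrt{D_{\rm act}}$, the Pareto frontier of every schedule is, up to constants, traced by the one-parameter family $(\Psi_1(R),\dots,\Psi_m(R))$.

(b) A learner with $D_j=O(R^2)$ has regret $O(GFR)$, however stale the other models are.

(c) Every guarantee has $R_j=\Omega(\sqrt T)$. The additive term can therefore be dropped whenever $D_{\rm act}=O(T)$.

(d) Under the bounded-delay assumption of [1], $d_j(t)=O(B)$ for all $j$ and $t$, and Corollary 1 gives $O(GF\sqrt{BT})$. Delayed dual averaging also attains this uniform bound. Our improvement over it concerns learners of unequal staleness.

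(e) Theorem 2 extends to the expected regret of randomized algorithms when the environment sees $\boldsymbol w_t$ before choosing $f_t$ (see Appendix C.1).

## 4 Examples

### 4.1 The Benefit of Asynchronization

Consider a complete graph on which every message sent before prediction $t-\tau$ arrives before prediction $t$. Suppose that one gradient computation of learner $j$ spans at most $\Gamma_j$ predictions.

At prediction $t$, a learner that is not computing can miss only the last $\tau$ gradients and the at most $m-1$ that were in progress just before them. Thus $\nu_t\le m+\tau$ and $d_j(t)\le m+\tau+\Gamma_j$. With $R^2=(m+\tau)T$, Corollary 1 gives

$$\mathbf{Regret}_j=O\left(GF\sqrt{(m+\tau+\Gamma_j)\,T\,\ln\Big(e+\frac{\Gamma_j}{m+\tau}\Big)}\right).$$

The tuning uses no processing times, and the bound for $j$ involves no other learner's speed.

### 4.2 The Effectiveness of Tethers

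Suppose that learner 1 makes all predictions without delay, and that learner 2 is refreshed after every $d$ predictions, where $d$ is even and divides $T$. Then $D_{\rm act}=D_1=T$ and $D_2(\ell)=\Theta(T\min\{d,\ell\})$.

For $2\le d\le T/\ln T$ and $R=\Theta(\sqrt T)$, minimizing over $\ell$ gives $\Psi_2(R)=\Theta(\sqrt{dT\ln d})$. Hence, subject to $R_1=O(\sqrt T)$, the optimal guarantee for the straggler is

$$R_2=\Theta\big(\sqrt{dT\ln d}\big).$$

Fixed step sizes are polynomially worse.

**Proposition 1.** *On this schedule, let $\mathcal K$ be the ball of radius 2 about the origin in dimension $n\ge3$, and let $G=7$. Suppose that learner 1 runs online gradient descent or dual averaging from the origin with step size $\beta$. Whatever learner 2 does, the worst-case regrets of the two learners are at least $\min\{T,1/\beta\}$ and $\frac T4\min\{1,\beta d\}$, respectively.*

For $d=\sqrt T$, any step size that gives learner 1 regret $O(\sqrt T)$ gives learner 2 linear regret. AD-TDA gives them $O(\sqrt T)$ and $O(T^{3/4}\sqrt{\log T})$.

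### 4.3 The Necessity of the Common Level

**Proposition 2.** *Let $\mathcal K$ be a ball of dimension $n\ge3$. For every $d$ dividing $T$, there is a schedule with $m=d+1$, $D_{\rm act}=T(d+1)/2$ and $D_m=T$ on which every guarantee has $R_m\ge\sqrt{D_{\rm act}}/49$.*

Learner $m$ receives every gradient immediately, so on linear losses it could attain regret $O(\sqrt T)$. On convex losses it also pays for the staleness of the points at which the gradients were computed.

## 5 Conclusions

Stragglers need not impose their regret on fast learners. One model, updated with one gradient per loss, serves learners of every staleness at once. The straggler pays a $\sqrt{\log}$ factor for the fast learners' guarantee, and above the level $\sqrt{D_{\rm act}}$ our bound describes this trade-off optimally on every schedule.

## Limitations

AD-TDA needs $G$, $F$, $T$ and an upper bound on $D_{\rm act}$. We do not characterize the frontier below $\sqrt{D_{\rm act}}$, a level that is necessary in the worst case but need not be on each schedule. The constants are large, and we report no experiments.

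The lower bound uses the feedback model of AD-OCO and nonsmooth losses. It does not cover randomized algorithms facing an oblivious environment. If $O(\log T)$ gradients of each loss were allowed and each learner knew its own $D_j$, independent copies of delayed dual averaging would remove the logarithm.

# Supplementary Materials

Appendix A discusses earlier work. Appendices B and C prove the two theorems, and Appendix D proves the remaining statements.

## A More Related Work

### A.1 Decentralized Online Learning

Wan et al. [4] obtain nearly optimal bounds for synchronous gossip. Qiu et al. [7] allow unknown, learner-dependent feedback delays while keeping synchronous communication. Both give one bound common to all learners. The works [8, 9] allow adversarial activations and evaluate each loss at the active learner's model.

The closest algorithm to ours is delayed dual averaging [5], which is AD-TDA without tethers. The quantity $D_{\rm act}-T$ is the cumulative unavailability of [5].

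### A.2 Online Learning with Delays

For a single learner, the rate $\sqrt{D_j}$ and the random-sign block lower bound go back to [10, 11]. Ryabchenko et al. [12] give delay-adaptive bounds, including bounds that skip long delays, to which our truncation $D_j(\ell)$ is analogous. Gatmiry and Schneider [13] study a fixed, known feedback pattern. Esposito et al. [14] regularize toward several past iterates to obtain negative movement terms under delays. These results control the iterates at which feedback is collected. We must also control stale copies of those iterates, at all ages simultaneously.

### A.3 Techniques

We use the be-the-leader inequality [15] and compare local states with a virtual sequential state, as in [16]. The equal and opposite pulls resemble elastic averaging [17], and the growing balls resemble the streaming method of [18]. Treating negative regret as wealth comes from parameter-free learning, where a $\sqrt{\log}$ price also occurs [19, 20]. Proposition 2 is related to the depth lower bounds of parallel optimization [21].

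## B Omitted Proof of Theorem 1

We work with $G=F=1$ and $\boldsymbol0\in\mathcal K$. The assumption gives

$$\eta^2T\le\eta^2D_{\rm act}\le1/64.\tag{1}$$

Prefixes $[t]$ and unions of closed sets are closed. We abbreviate $\boldsymbol z_k([t])$ to $\boldsymbol z_k[t]$, and similarly for other quantities, with $[0]=\emptyset$. Set $\chi_{0,t}=1$. Note that $|[t]\setminus A_t|=\nu_t$.

### B.1 Compare Different Views

**Lemma 1.** *Let $H$ be closed and $q=|H|$. Every $E\subseteq H\setminus[q]$ satisfies $|E|^2\le\sum_{s\in E}\nu_s$.*

*Proof.* We have $|[q]\setminus H|=|H\setminus[q]|\ge|E|$. For $s\in E$, all elements of $[q]\setminus H$ precede $s$, and none lies in $A_s\subseteq H$. Hence $\nu_s\ge|E|$. ∎

**Lemma 2.** *Let $S\subseteq S'$ be closed, $0\le k\le L$, and $M=\sum_{s\in S'\setminus S}\chi_{k,s}$. Then*

$$0\le y_k(S')-y_k(S)\le\eta My_k(S'),\qquad\|\boldsymbol z_k(S')-\boldsymbol z_k(S)\|\le2\eta M.$$

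*Proof.* For $k\ge1$, the first claim follows from $0\le\Delta p_{k,s}\le\eta\chi_{k,s}$ and $1-e^{-a}\le a$. Summing over $k$ gives it for $k=0$.

Drop the index $k$ and use primes for values at $S'$. The updates satisfy

$$\|\Delta\boldsymbol x_{s}\|\le\eta\chi_s\,y(A_s)\le\eta\chi_s\,y'\qquad(s\in S'),\tag{2}$$

because $A_s\subseteq S'$. So $\|\boldsymbol x'-\boldsymbol x\|\le\eta My'$.

The point $(\boldsymbol x+(y'-y)\boldsymbol z)/y'$ lies on the segment between $\boldsymbol x/y$ and its projection $\boldsymbol z$, so it also projects to $\boldsymbol z$. By non-expansiveness and $\|\boldsymbol z\|\le1$,

$$\|\boldsymbol z'-\boldsymbol z\|\le\frac{\|\boldsymbol x'-\boldsymbol x\|+(y'-y)}{y'}\le2\eta M.\qquad∎$$

### B.2 Derive a Regret Bound with a Surplus

**Lemma 3.** *For every $\boldsymbol u\in\mathcal K$,*

$$\eta\sum_t\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol u\rangle\le5-\sum_{k=1}^Ly_k[T].$$

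*Proof.* The be-the-leader inequality states that if $\boldsymbol z_t$ minimizes $\sum_{s=0}^t\phi_s$ over $\mathcal K$ for each $t$, then $\sum_{t=0}^T\phi_t(\boldsymbol z_t)\le\sum_{t=0}^T\phi_t(\boldsymbol u)$. It follows by induction on $T$. For $0\le k\le L$, apply it to

$$\phi_0(\boldsymbol z)=\tfrac12y_k[0]\|\boldsymbol z\|^2,\qquad\phi_t(\boldsymbol z)=-\langle\Delta\boldsymbol x_{k,t},\boldsymbol z\rangle+\tfrac12(y_k[t]-y_k[t-1])\|\boldsymbol z\|^2 .$$

The minimizers are $\boldsymbol z_k[t]$, and the quadratic terms are nonnegative. Therefore

$$\sum_t\langle\Delta\boldsymbol x_{k,t},\boldsymbol u-\boldsymbol z_k[t]\rangle\le\tfrac12y_k[T].$$

By Lemma 2, (2) and (1), replacing $\boldsymbol z_k[t]$ with $\boldsymbol z_k(A_t)$ costs at most $2\eta^2D_{\rm act}\,y_k[T]\le y_k[T]/32$.

Make this replacement and sum over $k=0,\dots,L$. For $k\ge1$ we have $\langle\Delta\boldsymbol x_{k,t},\boldsymbol w_t-\boldsymbol z_k(A_t)\rangle=4y_k(A_t)\Delta p_{k,t}$. With the definition of $\Delta\boldsymbol x_{0,t}$, this gives

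$$\eta\sum_t\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol u\rangle+4\sum_{k=1}^L\sum_ty_k(A_t)\Delta p_{k,t}\le\frac{17}{32}\Big(1+2\sum_{k=1}^Ly_k[T]\Big).\tag{3}$$

For $k\ge1$, Lemma 2 and $\Delta p_{k,t}\le\eta$ imply

$$y_k[t]-y_k[t-1]\le y_k[t]\Delta p_{k,t}\le y_k(A_t)\Delta p_{k,t}+\eta^2\nu_t\,y_k[T].$$

Summing over $t$ yields $\sum_ty_k(A_t)\Delta p_{k,t}\ge\frac{63}{64}y_k[T]-2^{-k}$. Substituting into (3) bounds $\eta\sum_t\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol u\rangle$ by $4+\frac{17}{32}-\frac{46}{16}\sum_{k\ge1}y_k[T]$, which proves the lemma. ∎

### B.3 Analyze the Effect of One Tether

Fix $k\in[L]$, and drop it from $\boldsymbol z_k,r_k,p_k,\chi_{k,t},a_{k,t}$ and $\lambda_k$. Recall that $\lambda\le\eta/2$.

**Lemma 4.** $\lambda\sum_tr[t]_+\le20p[T]+1$.

*Proof.* By convexity,

$$\tfrac12r[t]_+^2-\tfrac12r[t-1]_+^2\le r[t]_+(5\eta\chi_t-\lambda).$$

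Since $r[0]=0$, summing gives $\lambda\sum_tr[t]_+\le5\eta\sum_t\chi_tr[t]_+$. When $\chi_t=1$, we have $r[t]\le r(A_t)+5\eta\nu_t\le a_t+5\eta\nu_t$. Hence

$$\lambda\sum_tr[t]_+\le5\eta\sum_t\chi_ta_t+25\eta^2D_{\rm act}\le20p[T]+1.\qquad∎$$

Escapes are tested on stale views, so $\boldsymbol w[t]$ need not lie in its ball. We control the excess by the auxiliary sequence

$$\rho_0=0,\qquad\rho_t=\sqrt{(\rho_{t-1}-\lambda)_+^2+64\eta^2\nu_t}.$$

**Lemma 5.** *The following hold.*

*(a)* $\lambda\sum_t\rho_t\le2$.

*(b) For $0\le q\le t$,* $\ \big(\rho_q^2+64\eta^2\sum_{q<s\le t}\nu_s\big)^{1/2}\le\rho_t+\lambda(t-q)$.

*(c) For $t\ge0$,* $\ \|\boldsymbol w[t]-\boldsymbol z[t]\|\le r[t]+\rho_t$.

*Proof.* (a) Every $\rho\ge0$ satisfies $\lambda\rho\le\rho^2-(\rho-\lambda)_+^2+\lambda^2/4$. Sum this over $\rho_1,\dots,\rho_T$ and use the recursion. The result is $\lambda\sum_t\rho_t\le64\eta^2D_{\rm act}+T\lambda^2/4\le2$.

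(b) Equality holds at $t=q$. By induction, the left side at $t-1$ is at most $(\rho_{t-1}-\lambda)_+ +\lambda(t-q)$. The step now follows from $\sqrt{(a+c)^2+\mu}\le\sqrt{a^2+\mu}+c$ for $a,c,\mu\ge0$.

(c) Let $h(S)=\|\boldsymbol w(S)-\boldsymbol z(S)\|-r(S)$, so that $h[0]=0$. Assume $h[t-1]\le\rho_{t-1}$, and put $b=(\rho_{t-1}-\lambda)_+\le\rho_t$.

If $\chi_t=1$, Lemma 2 gives

$$h[t]\le h[t-1]+4\eta-5\eta+\lambda\le h[t-1]-\lambda\le b.$$

If $\chi_t=0$, the center does not move, so $h[t]\le h[t-1]+2\eta+\lambda\le b+3\eta$. In this case also $h(A_t)\le0$. Lemma 2 and $r[t]\ge r(A_t)-\lambda\nu_t$ then give $h[t]\le5\eta\nu_t$. Thus either $h[t]\le b$, or

$$h[t]^2-b^2\le2h[t](h[t]-b)\le30\eta^2\nu_t.$$

In both cases $h[t]\le\rho_t$. ∎

**Lemma 6.** *For every learner $j$,*

$$\sum_t\|\boldsymbol w_j(t)-\boldsymbol w_t\|\le\frac{40p[T]+9}{\lambda}+3\lambda D_j(1/\lambda).$$

*Proof.* Fix $t$, and put $H=H_j(t)$, $q=|H|$ and $d=t-q$. We pass from $\boldsymbol w(H)$ to $\boldsymbol w_t$ through $\boldsymbol w[q]$ and $\boldsymbol w[t]$.

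(i) Compare both $H$ and $[q]$ with their union. Lemmas 2, 1 and 5(b) give

$$\|\boldsymbol w(H)-\boldsymbol w[q]\|\le4\eta|H\setminus[q]|\le4\eta\Big(\sum_{q<s\le t}\nu_s\Big)^{1/2}\le\rho_t+\lambda d.$$

(ii) Let $M=\sum_{q<s\le t}\chi_s$. Then $r[t]=r[q]+5\eta M-\lambda d$, and Lemma 5(b) gives $\rho_q\le\rho_t+\lambda d$. By Lemmas 5(c) and 2,

$$\|\boldsymbol w[q]-\boldsymbol w[t]\|\le(r[q]+\rho_q)+2\eta M+(r[t]+\rho_t)\le2r[t]+2\rho_t+2\lambda d.$$

(iii) Lemma 2 gives $\|\boldsymbol w[t]-\boldsymbol w_t\|\le2\eta\nu_t$.

Adding these bounds, and using that $\mathcal K$ has diameter 1 when $\lambda d>1$, we obtain

$$\|\boldsymbol w_j(t)-\boldsymbol w_t\|\le2r[t]_++3\rho_t+2\eta\nu_t+3\min\{1,\lambda d_j(t)\}.$$

Sum over $t$ and apply Lemma 4, Lemma 5(a) and $2\eta D_{\rm act}\le1/\lambda$. ∎

### B.4 Combine the Bounds

By convexity and Lipschitz continuity,

$$f_t(\boldsymbol w_j(t))-f_t(\boldsymbol u)\le\langle\boldsymbol g_t,\boldsymbol w_t-\boldsymbol u\rangle+\|\boldsymbol w_j(t)-\boldsymbol w_t\|.$$

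Fix $k\in[L]$, and put $\ell_k=1/\lambda_k=2^{k+3}R$ and $p=p_k[T]$. Since $1/\eta=2^{-k}\ell_k$, Lemmas 3 and 6 give

$$\mathbf{Regret}_j\le\ell_k\big(12+40p-4^{-k}e^p\big)+3D_j(\ell_k)/\ell_k.$$

The maximum of $40p-4^{-k}e^p$ over $p$ is $40(\ln40-1+k\ln4)\le108+56k$. Therefore

$$\mathbf{Regret}_j\le176\,k\,\ell_k+3D_j(\ell_k)/\ell_k\qquad\text{for all }j\in[m],\ k\in[L].\tag{4}$$

Now take any $\ell\ge R$. If $\ell>T$, then $\mathbf{Regret}_j\le T<\ell$. Otherwise choose $k=\max\{1,\lceil\log_2(\ell/R)\rceil\}$. Then $k\le L$, $\ \ell\le\ell_k\le16\ell$, and $k\le2\ln(e\ell/R)$. Since $D_j(\ell)/\ell$ is nonincreasing, (4) gives

$$\mathbf{Regret}_j\le5632\,\ell\ln(e\ell/R)+3D_j(\ell)/\ell.$$

Taking the infimum over $\ell$ proves Theorem 1. ∎

## C Omitted Proof of Theorem 2

Rescale so that $\mathcal K$ is the ball of radius 2 about the origin and $G=7$. The guarantees become $\mathbf{Regret}_j\le\hat R_j:=28R_j$. Put $\hat R=28R$, so that $\hat R\ge\min_i\hat R_i$.

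Write $w^1$ for the first coordinate of $\boldsymbol w$. For $c\in[-1,1]^T$, the *run on $c$* is the run of the algorithm on the linear losses $\boldsymbol w\mapsto c_tw^1$.

### C.1 Charge a Learner for Disagreement

**Lemma 7.** *For every $c\in[-1,1]^T$, every learner $j$ and every $s\in[-1,1]$, the run on $c$ satisfies*

$$\sum_tc_t\big(w_j^1(t)-s\big)+\sum_t\|\boldsymbol w_j(t)-\boldsymbol w_t\|\le\hat R_j.\tag{5}$$

*Consequently, for every $q\le T$,*

$$\sum_{t\le q}c_tw_t^1+\Big|\sum_{t\le q}c_t\Big|\le\min_i\hat R_i.\tag{6}$$

*Proof.* For $\xi\in\{\pm1\}^2$, let $\boldsymbol u=(s,\xi_1,\xi_2,0,\dots,0)\in\mathcal K$. Let $\mathcal L_t$ be a line through $\boldsymbol u$ and the prediction $\boldsymbol w_t$ of the run on $c$. For $\zeta>0$, define

$$f_t(\boldsymbol w)=c_tw^1+6\big(\operatorname{dist}(\boldsymbol w,\mathcal L_t)-\zeta\big)_+.$$

This loss is convex and 7-Lipschitz, and it agrees with the linear loss near $\boldsymbol w_t$. By induction on $t$, the run on these losses coincides with the run on $c$. Since $f_t(\boldsymbol u)=c_ts$, letting $\zeta\to0$ gives

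$$\sum_tc_t\big(w_j^1(t)-s\big)+6\sum_t\operatorname{dist}(\boldsymbol w_j(t),\mathcal L_t)\le\hat R_j.\tag{7}$$

Fix $\boldsymbol w\ne\boldsymbol w_t$, and let $\mathcal L'$ be the line through these two points. Computing the area of the triangle $\boldsymbol w,\boldsymbol w_t,\boldsymbol u$ in two ways gives

$$\operatorname{dist}(\boldsymbol w,\mathcal L_t)\,\|\boldsymbol u-\boldsymbol w_t\|=\operatorname{dist}(\boldsymbol u,\mathcal L')\,\|\boldsymbol w-\boldsymbol w_t\|.$$

Choose a unit vector $\boldsymbol v$ that is supported on coordinates 2 and 3 and is orthogonal to $\boldsymbol w-\boldsymbol w_t$. For uniform $\xi$,

$$\mathbb E\operatorname{dist}(\boldsymbol u,\mathcal L')\ge\mathbb E|\langle\boldsymbol v,\boldsymbol u-\boldsymbol w_t\rangle|\ge\|\boldsymbol v\|_\infty\ge1/\sqrt2.$$

As $\|\boldsymbol u-\boldsymbol w_t\|\le4$ and $6>4\sqrt2$, we get $6\,\mathbb E\operatorname{dist}(\boldsymbol w,\mathcal L_t)\ge\|\boldsymbol w-\boldsymbol w_t\|$. Averaging (7) over $\xi$ proves (5).

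Since $|c_t|\le1$, (5) implies $\sum_tc_t(w_t^1-s)\le\hat R_j$ for every $j$. Replace $c_t$ by zero for $t>q$, which leaves the first $q$ predictions unchanged, and optimize over $s$. This proves (6). ∎

The rest of the proof uses only (5), (6) and the dependence of models on views. For Remark (e), the environment constructs $f_t$ from the realized $\boldsymbol w_t$. By Jensen's inequality, (5) then holds for the mean models, which are deterministic functions of the $c_s$ in the corresponding views.

### C.2 Find Hidden Blocks

Call sets $J_1,\dots,J_N\subseteq[T]$ *blocks hidden from $j$* if each lies entirely before the next and $H_j(t)\cap J_i=\emptyset$ for all $t\in J_i$. Write $b_i=|J_i|$ and $\|b\|=(\sum_ib_i^2)^{1/2}$.

**Lemma 8.** *For every integer $h\ge1$, there are blocks hidden from $j$ with all $b_i\le h$ and*

$$\|b\|\ge\sqrt{D_j(h)/2}-\sqrt{D_{\rm act}}.$$

*Proof.* Let $\pi(0)=0$ and $\pi(t)=\max\{|H_j(t)|,t-h\}$ for $t\ge1$. This map is nondecreasing, and $t-\pi(t)=\min\{d_j(t),h\}\ge1$ for $t\ge1$.

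Put $t_0=T$ and $t_{i+1}=\pi(t_i)$. The integer intervals $I_i=(t_{i+1},t_i]$ partition $[T]$ and are eventually empty. For $t\in I_i$ we have $\pi(t)\ge t_{i+2}$. Hence

$$D_j(h)\le\sum_i|I_i|\big(|I_i|+|I_{i+1}|\big)\le2\sum_i|I_i|^2.$$

For nonempty $I_i$, let $E_i=I_i\cap H_j(t_i)$. Since $t_{i+1}\ge|H_j(t_i)|$, Lemma 1 applies to $E_i$, and so $\sum_i|E_i|^2\le D_{\rm act}$.

Because views only grow, the sets $I_i\setminus E_i$, listed in time order, are hidden from $j$. The triangle inequality in $\ell_2$ gives the claimed bound. ∎

### C.3 Force the Predictions to Move

**Lemma 9.** *For any blocks hidden from $j$, we have $\hat R_j\ge\|b\|/\sqrt3$. Moreover, if $\epsilon>0$ satisfies $5\epsilon\max_ib_i\le1$ and $2\epsilon\hat R\le1$, then*

$$4\epsilon\hat R_j+2\ge\min\Big\{2\ln\frac1{\epsilon\hat R},\ \frac{\epsilon^2\|b\|^2}{18}\Big\}.$$

*Proof.* Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and let $\mathcal F_i$ be generated by the first $i$ of them. In both constructions below, $c_t=0$ outside the blocks. On $J_i$, $c_t$ equals $\sigma_i$ times an $\mathcal F_{i-1}$-measurable number. For $t\in J_i$, the model $\boldsymbol w_j(t)$ is then $\mathcal F_{i-1}$-measurable, so

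$$\mathbb E\sum_tc_tw_j^1(t)=0.\tag{8}$$

For the first claim, take $c_t=\sigma_i$ on $J_i$. Then (5) and (8) give $\hat R_j\ge\mathbb E|X|$, where $X=\sum_ib_i\sigma_i$. Since $\mathbb EX^4\le3\|b\|^4$, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\|b\|/\sqrt3$.

For the second claim, define

$$W_i=2\hat R-\sum_{t\in J_1\cup\dots\cup J_i}c_tw_t^1,\qquad Q_i=\sum_{t\in J_1\cup\dots\cup J_i}c_t.$$

Let $\kappa$ be the first $i$ with $\epsilon W_i>1$, or $N$ if there is none. On $J_i$, take $c_t=\sigma_i\epsilon W_{i-1}$ if $i\le\kappa$, and $c_t=0$ otherwise. By induction and (6), $|c_t|\le1$ and

$$W_i\ge\hat R+|Q_i|.\tag{9}$$

Also, (5) with $s=0$ and (8) give

$$\mathbb E\sum_t\|\boldsymbol w_j(t)-\boldsymbol w_t\|\le\hat R_j.\tag{10}$$

Put $Z_i^\pm=W_i\pm Q_i/2$. By (9), these numbers lie in $[W_i/2,\,3W_i/2]$. Fix $i\le\kappa$, and let $\bar w\in[-2,2]$ be the mean of $w_t^1$ over $J_i$. Then $Z_i^\pm=Z_{i-1}^\pm(1+X^\pm)$, where

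$$X^\pm=\sigma_i\epsilon b_i\,\omega^\pm\big(\pm\tfrac12-\bar w\big),\qquad\omega^\pm=W_{i-1}/Z_{i-1}^\pm\in[\tfrac23,2].$$

We have $|X^\pm|\le5\epsilon b_i\le1$, and $X^\pm>-1$ because $Z_i^\pm>0$. On $(-1,1]$, $\ln(1+x)\le x-x^2/4$. The quadratic terms satisfy

$$(X^+)^2+(X^-)^2\ge\tfrac49\epsilon^2b_i^2\Big((\tfrac12-\bar w)^2+(\tfrac12+\bar w)^2\Big)\ge\tfrac29\epsilon^2b_i^2.$$

For the linear terms, recall that $\omega^\pm$ and the models $\boldsymbol w_j(t)$, $t\in J_i$, are $\mathcal F_{i-1}$-measurable. Thus

$$\begin{aligned}\mathbb E[X^++X^-\mid\mathcal F_{i-1}]&=\epsilon(\omega^++\omega^-)\,\mathbb E\Big[\sigma_i\sum_{t\in J_i}\big(w_j^1(t)-w_t^1\big)\Bigm|\mathcal F_{i-1}\Big]\\&\le4\epsilon\,\mathbb E\Big[\sum_{t\in J_i}\|\boldsymbol w_j(t)-\boldsymbol w_t\|\Bigm|\mathcal F_{i-1}\Big].\end{aligned}$$

Since $\{i\le\kappa\}\in\mathcal F_{i-1}$, we may sum over $i\le\kappa$ and apply (10). This gives

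$$\mathbb E\Big[\ln\frac{Z_\kappa^+Z_\kappa^-}{4\hat R^2}+\frac{\epsilon^2}{18}\sum_{i\le\kappa}b_i^2\Big]\le4\epsilon\hat R_j.$$

By (9), $Z_\kappa^+Z_\kappa^-\ge\frac34W_\kappa^2$ and $W_\kappa\ge\hat R$. The logarithm is therefore at least $2\ln(W_\kappa/\hat R)-2\ge-2$. On every outcome, either $W_\kappa>1/\epsilon$ or $\kappa=N$. In both cases the expression inside the expectation is at least the stated minimum minus 2. ∎

### C.4 Choose the Scale

Suppose first that $D_j(28R)\le(28R)^2\ln(28e)$. Taking $\ell=28R$ gives $\Psi_j(R)\le243R$. Since $R\le R_j+\sqrt{D_{\rm act}}$, the theorem follows.

Otherwise, since $D_j(\cdot)$ is continuous and bounded, there is $\ell>28R$ with

$$D_j(\ell)=\ell^2\Lambda,\qquad\Lambda=\ln(e\ell/R)>4.$$

Then $\Psi_j(R)\le2\ell\Lambda$. Lemma 8 with $h=\lceil\ell\rceil$ gives hidden blocks with $b_i\le2\ell$ and

$$\|b\|\ge\ell\sqrt{\Lambda/2}-R\ge\ell\sqrt\Lambda/2.$$

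The first part of Lemma 9 now implies $\ell\le2\hat R_j$.

Apply the second part with $\epsilon=1/(10\ell)$, which meets both of its conditions. We have $\epsilon^2\|b\|^2/18\ge\Lambda/7200$. Since $\ell/R>28$, we also have $2\ln\frac{10\ell}{28R}\ge\Lambda$. Therefore

$$\frac{\ell\Lambda}{7200}\le0.4\hat R_j+2\ell\le4.4\hat R_j.$$

Thus $\Psi_j(R)\le CR_j$, which proves Theorem 2. ∎

## D Omitted Proofs of the Corollaries and Propositions

**Proof of Corollary 1.** Put $\Lambda=\ln(e+D_j/R^2)$ and $\ell=\max\{R,\sqrt{D_j/\Lambda}\}$. Then $D_j(\ell)/\ell\le\sqrt{D_j\Lambda}$. If $\ell=R$, the second term in the definition of $\Psi_j$ equals $R$. Otherwise $\ln(e\ell/R)\le1+\Lambda/2\le3\Lambda/2$. In both cases $\Psi_j(R)\le R+3\sqrt{D_j\Lambda}$. ∎

**Proof of Corollary 2.** The chosen $R$ satisfies $R^2\ge D_{\rm act}$. Apply Theorem 1 and then Theorem 2. ∎

**Proof of Proposition 1.** For learner 1, take $c_t=1$ and the comparator $(-2,0,\dots,0)$. The regret is $\sum_t(2-\beta(t-1))_+\ge\min\{T,1/\beta\}$.

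For learner 2, put $a=\min\{1,1/(\beta d)\}$. In each refresh period, draw a fresh sign $\sigma$. Use $c_t=\sigma a$ in the first half of the period and $c_t=-\sigma a$ in the second half. The predictions leave the origin in direction $-\sigma$ and return to it, and projection is never active. Their norms sum to $\beta ad^2/4$ over the period.

During the period, the model of learner 2 is independent of $\sigma$. Hence $\mathbb E[c_tw_2^1(t)]=0$ and $\mathbb E\|\boldsymbol w_2(t)-\boldsymbol w_t\|\ge\|\boldsymbol w_t\|$. Inequality (5) with $s=0$ shows that its worst-case regret is at least

$$\frac Td\cdot\frac{\beta ad^2}4=\frac T4\min\{1,\beta d\}.\qquad∎$$

**Proof of Proposition 2.** Divide $[T]$ into periods of length $d$. In each period, each of the learners $1,\dots,d$ predicts once and updates immediately. Messages among these learners arrive at the end of the period, and messages to learner $m=d+1$ arrive at once. Then $A_t$ consists of the earlier periods, so $D_{\rm act}=T(d+1)/2\le dT$ and $D_m=T$.

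Use the scaling of Appendix C, and let $c_t$ be a uniform sign that is constant on each period and independent across periods. Then $\mathbb E\sum_tc_tw_t^1=0$, and (6) gives

$$28R_m\ge\mathbb E\Big|\sum_tc_t\Big|\ge\sqrt{dT/3}\ge\sqrt{D_{\rm act}/3}.$$

Since $28\sqrt3<49$, the claim follows. ∎
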